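# Between Total Variation Denoising and Laplacian Smoothing: Exact Rates, and the Limitations of Convex Edge Penalties

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a 3d grid, an $\ell_1$ penalty on edge differences (total variation denoising) is minimax optimal, up to a log factor, over an $\ell_1$ ball of differences. A squared $\ell_2$ penalty (Laplacian smoothing) is minimax optimal over an $\ell_2$ ball. We ask whether the $\ell_p$ penalty is optimal over the $\ell_p$ ball in between, and prove that it is polynomially suboptimal for every $1<p<2$, in every dimension $d\ge3$. We find its rate up to constants. For $d\geq4$ we show that changing the penalty cannot close the gap. For $d\geq 5$, the best rate attained by any convex edge penalty is exactly $n^{-2p/(d(p+1))}$. The analysis also shows that noise makes every power penalty with exponent $1<q\leq2$ behave like Laplacian smoothing. In 3d, all of these penalties are therefore minimax optimal over the Sobolev class.

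## 1 Introduction

Let $G=(V,E)$ be the grid graph on $\{1,\dots,\ell\}^d$, with $n=\ell^d$ vertices and edge incidence matrix $D$. We observe
$$y=\theta_0+\epsilon,\qquad \epsilon\sim N(0,I).$$
Any other fixed noise level reduces to this one by rescaling. For $1\le p\le2$, consider the class
$$\mathcal W^p_d=\{\theta:\|D\theta\|_p\le C_n\},\qquad C_n\asymp n^{1/p-1/d}.$$
The radius is the one suggested by discretizing a Lipschitz function on $[0,1]^d$. The cases $p=1$ and $p=2$ are the canonically scaled total variation (TV) and Sobolev classes of Sadhanala, Wang and Tibshirani (2016), abbreviated SWT below.

SWT showed that TV denoising is nearly optimal over $\mathcal W_d^1$ in all dimensions $d\geq2$, and that Laplacian smoothing is optimal over $\mathcal W^2_d$ for $d\le3$. In both cases, the estimator penalizes the seminorm that defines the class. One would expect the same recipe to work for $1<p<2$, at least when it works at both ends. We show that it does not.

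**Estimators under consideration.** An *edge penalty* is a convex, even function $\phi:\mathbb R\to[0,\infty)$ with $\phi(0)=0$. It defines the estimator
$$\hat\theta^\phi=\operatorname*{argmin}_{\theta\in\mathbb R^n}\ \frac12\|y-\theta\|_2^2+\sum_{e\in E}\phi\big((D\theta)_e\big).\tag{1}$$
Tuning parameters are absorbed into $\phi$, which is nonrandom but may depend on $n$. Huber and elastic net penalties are examples.

Our main example is the *bridge penalty* $\phi(t)=\lambda|t|^q/q$, with estimator $\hat\theta^{q,\lambda}$. It gives TV denoising at $q=1$ and Laplacian smoothing at $q=2$. Intermediate exponents are known in imaging as generalized Gaussian Markov random fields (Bouman and Sauer, 1993), and on graphs as $p$-Laplacian regularization (Elmoataz et al., 2008). For $q>1$ we always write
$$\lambda=\mu^{q-1}.$$

**Notation.** We let $\mathrm{Risk}(\hat\theta,\theta_0)=\mathbb E\|\hat\theta-\theta_0\|_2^2/n$, and write $R(\mathcal K)$ for the minimax risk over $\mathcal K$. Positive constants $c,C$ may change from line to line. They depend only on $d,p,q$ and the constants in the scaling of $C_n$. We write $a\asymp b$ when $cb\le a\le Cb$, and $q'=q/(q-1)$. For $A\subseteq V$, $\partial A$ is the set of edges of $G$ with exactly one endpoint in $A$, and $f(A)=\sum_{x\in A}f_x$.

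**Review: the two endpoints.** For $d\geq2$, Hütter and Rigollet (2016) proved that TV denoising has rate $n^{-1/d}$ over $\mathcal W^1_d$, up to log factors. SWT proved a matching lower bound, and showed that no linear smoother is consistent there. Later work treats higher-order differences (Sadhanala et al., 2021) and particular signals (Chatterjee and Goswami, 2021; Zhang, 2026).

Over $\mathcal W_d^2$, SWT found the minimax rate $n^{-2/(d+2)}$, and conjectured that Laplacian smoothing misses it for $d\ge5$. Green et al. (2021) obtained upper bounds on neighborhood graphs with the same threshold at $d=4$.

For $1<q<2$ and $d\geq3$, we know of no sharp risk bounds. Least squares can be suboptimal over very large classes (Birgé and Massart, 1993). That alone does not predict our results, since the largest of our classes, $\mathcal W_d^1$, is handled well by its own penalty.

**Review: surfaces in a random field.** When $\theta_0=0$, problem (1) defines the ground state of a surface in a random field, with an added mass term. Dario et al. (2023) found the fluctuations of such surfaces, without the mass term, when $\phi''$ is bounded away from zero and infinity. They asked what happens for other potentials. Both bounds on $\phi''$ fail when $1<q<2$.

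We use two ideas from this area. One is to bound a variance through the linearized equation, as is also done in stochastic homogenization (Gloria and Otto, 2011). The other is a bound on sums of noise over connected sets, due to Chalker (1983) and Fisher et al. (1984).

## 2 Summary of results

**A gap between the endpoints.** Our results for $d\geq3$ are as follows.

- In Section 3.2, we show that on pure noise, every bridge estimator with $1<q\le2$ has the same risk, up to constants, as Laplacian smoothing with parameter $\mu$.
- In Section 3.3, we find the exact rate of $\hat\theta^{q,\lambda}$ over $\mathcal W^p_d$ for $1<q\le p\le2$. It does not depend on $q$, and no other exponent does better. In 3d the rate is $n^{-p/(2p+1)}$, while the minimax rate is $n^{-\min\{p/3,\,2/5\}}$ up to logs. These exponents agree only at $p=1$ and $p=2$.

**A barrier for all convex edge penalties.** In Section 4, we construct one signal in $\mathcal W^p_d$ on which every estimator of the form (1) has risk at least $cn^{-2p/(d(p+1))}$. This is polynomially worse than the minimax rate when $1<p<d/2$, and it is sharp for $d\ge5$.

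Section 5 compares the rates across dimensions. All proofs are in the appendix.

## 3 Analysis of bridge penalties

### 3.1 The minimax benchmark

The following is a discrete version of familiar wavelet calculations, included for comparison.

**Lemma 1.** *Let $d\ge3$, $1\le p\le2$, and $\beta=\min\{p/d,\,2/(d+2)\}$. For large $n$,*
$$cn^{-\beta}\le R(\mathcal W^p_d)\le Cn^{-\beta}\log^2n.$$

### 3.2 Risk on pure noise

For $\mu\ge1$, define the decreasing function
$$v_d(\mu)=\begin{cases}\mu^{-3/2}&d=3,\\ \mu^{-2}\log(e\mu)&d=4,\\ \mu^{-2}&d\ge5.\end{cases}$$

**Theorem 2.** *Let $d\ge3$ and $1<q\le2$. Uniformly over $n$ and $\mu\ge1$,*
$$\mathrm{Risk}(\hat\theta^{q,\lambda},0)\asymp \frac1n+v_d(\mu).$$
*The lower bound also holds for each $q>2$.*

For $q=2$ this is an eigenvalue calculation. For $q<2$, the Jacobian of the estimator is a Laplacian smoother with random, dependent edge weights, which are bounded neither above nor below. The proof shows that edges of large weight do not percolate, and controls edges of small weight by a local energy estimate.

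### 3.3 Exact rates

**Theorem 3.** *Let $d\ge3$, $1<q\le p\le2$, and $\mu\ge1$. For every $\theta_0$,*
$$\mathrm{Risk}(\hat\theta^{q,\lambda},\theta_0)\le C\Big(\frac1n+v_d(\mu)+\frac{\mu^{p-1}\|D\theta_0\|_p^p}{n}\Big).$$

*Remark 1.* The exponent $p$ here may exceed the exponent $q$ of the penalty. Noise leaves differences of order $1/\mu$ in the fit, and at that distance from the origin the penalty is smooth. Signal differences much smaller than $1/\mu$ therefore face an effectively quadratic penalty.

Balancing the last two terms in Theorem 3 gives the rate
$$\rho_n=\begin{cases}n^{-p/(2p+1)}&d=3,\\ n^{-p/(2p+2)}(\log n)^{(p-1)/(p+1)}&d=4,\\ n^{-2p/(d(p+1))}&d\ge5.\end{cases}$$
This cannot be improved, even if $\lambda$ is chosen with knowledge of $\theta_0$.

**Theorem 4.** *Let $d\ge3$ and $1<q\le p\le2$. For large $n$,*
$$c\rho_n\le\sup_{\theta_0\in\mathcal W^p_d}\ \inf_{\lambda\ge0}\ \mathrm{Risk}(\hat\theta^{q,\lambda},\theta_0)\le\inf_{\lambda\ge0}\ \sup_{\theta_0\in\mathcal W^p_d}\mathrm{Risk}(\hat\theta^{q,\lambda},\theta_0)\le C\rho_n.$$
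*The lower bound holds for each fixed $q\in[1,\infty)$. For $q=1$ it holds with $n^{-1/d}$ in place of $\rho_n$.*

*Remark 2.* For $q=p$, a direct energy argument gives the rate $n^{-1/d}$ for $d\ge2$, with log factors when $d=2$ (see Appendix A.3). In 2d this is already the Sobolev minimax rate, so the polynomial gap begins at $d=3$. For $d\ge3$ and $1<p<2$, the true rate lies strictly between $n^{-1/d}$ and the minimax rate.

## 4 Analysis of general convex edge penalties

One might hope to close the gap with a better function $\phi$, perhaps one whose shape changes with $n$. The next result limits all such choices.

**Theorem 5.** *Let $d\ge3$ and $1<p\le2$. For large $n$, there is a signal $\theta_0\in\mathcal W^p_d$ such that*
$$\inf_\phi\ \mathrm{Risk}(\hat\theta^\phi,\theta_0)\ge c\,n^{-\frac{2p}{d(p+1)}},$$
*where the infimum is over all edge penalties. Consequently, for $d\ge5$,*
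$$\inf_\phi\ \sup_{\theta_0\in\mathcal W_d^p}\mathrm{Risk}(\hat\theta^\phi,\theta_0)\asymp n^{-\frac{2p}{d(p+1)}}.$$

The proof looks at the slope of $\phi$ at one point $s$. If the slope is below a certain constant, then large noise values leak into the fit, and the risk is at least $cs^2$. Otherwise the estimator erases bumps of slope about $s$ and width about $s^{-1/2}$. The class $\mathcal W_d^p$ has room for enough of these bumps to cost $c\ell^{-p}s^{1-p}$.

## 5 Phase transitions in the dimension

The table lists the exponent $\alpha$ in each rate $n^{-\alpha}$ over $\mathcal W^p_d$, for $1<p\le2$, ignoring log factors.

| Estimators | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| All | $\frac12$ | $\min\{\frac p3,\frac25\}$ | $\min\{\frac pd,\frac2{d+2}\}$ |
| Bridge, $q=p$ | $\frac12$ | $\frac p{2p+1}$ | $\frac{2p}{d(p+1)}$ |
| Best convex edge penalty | $\frac12$ | between $\frac p{2p+1}$ and $\min\{\frac{2p}{3(p+1)},\frac25\}$ | $\frac{2p}{d(p+1)}$ |

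Up to log factors, the $\ell_p$ penalty is thus optimal over its own class for all $p\in[1,2]$ when $d=2$, only for $p\in\{1,2\}$ when $d=3,4$, and only for $p=1$ when $d\ge5$.

Two consequences concern the Sobolev class. In 3d, each exponent $1<q\le2$ attains the minimax rate $n^{-2/5}$ with no log factor, although $q=1$ does not. For $d\ge5$, the suboptimality that SWT conjectured for Laplacian smoothing extends to every convex edge penalty. None improves on $n^{-4/(3d)}$, so all are beaten by a linear smoother, Laplacian eigenmaps.

## 6 Discussion

In dimensions $d\geq3$, the optimality of TV denoising does not extend to any nearby class $\mathcal W_d^p$, however the convex edge penalty is chosen. Haar thresholding stays nearly optimal throughout (Appendix A.1).

Our rates for bridge penalties with $q\le p$ are exact in all these dimensions. For general penalties, two gaps remain. One is a log factor at $d=4$. The other is the exponent at $d=3$, where Theorem 5 rules out optimality only for $1<p<3/2$.

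## Appendix A: Proofs

We use Lemmas 6–10 of Appendix B. The optimality condition for (1) is
$$y-\hat\theta^\phi=D^TF,\qquad F_e\in\partial\phi\big((D\hat\theta^\phi)_e\big).\tag{2}$$
As for any proximal map, $\hat\theta^\phi$ and $y-\hat\theta^\phi$ are both 1-Lipschitz in $y$. Throughout, $w$ denotes the fit to pure noise, $y=\epsilon$. Coupling the two fits through $\epsilon$ gives $\|w-(\hat\theta^\phi-\theta_0)\|_2\le\|\theta_0\|_2$, and hence
$$\mathrm{Risk}(\hat\theta^\phi,\theta_0)\ge\tfrac12\mathrm{Risk}(\hat\theta^\phi,0)-\|\theta_0\|_2^2/n.\tag{3}$$

For a bridge penalty with $q>1$, put $\psi(t)=\operatorname{sign}(t)|t|^{q-1}$. On pure noise, (2) becomes
$$\epsilon=w+D^TF,\qquad F=\psi(Z),\qquad Z=\mu Dw.\tag{4}$$
When $q\le2$, we have $|\psi(z)-\psi(z')|\le2|z-z'|^{q-1}$.

Let $\bar\epsilon$ be the average of $\epsilon$, and put $u=\mu(w-\bar\epsilon\mathbf 1)$. With $\xi$ as in Lemma 6,
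$$u/\mu+D^T(F-\xi)=0,\qquad Du=Z.\tag{5}$$
Taking the inner product with $u$ gives $\|u\|_2^2/\mu+\|Z\|_q^q\le\|\xi\|_{q'}\|Z\|_q$. Therefore
$$\mu\|w-\bar\epsilon\mathbf 1\|_2^2+\|Z\|_q^q\le\|\xi\|_{q'}^{q'}.\tag{6}$$

### A.1 Proof of Lemma 1 (minimax benchmark)

The class $\mathcal W^p_d$ contains a Sobolev ball of radius $cn^{1/2-1/d}$, whose minimax risk is at least $cn^{-2/(d+2)}$ (SWT, Theorem 5). It also contains an $\ell_p$ ball of radius $cn^{1/p-1/d}$. For $p<2$, that ball has minimax risk at least $cn^{-p/d}$ (Birgé and Massart, 2001, Proposition 5). This proves the lower bound.

For the upper bound, use the basis of Lemma 6, with coefficients $a_Q=\langle\theta_0,\chi_Q\rangle=\langle D\theta_0,j_Q\rangle$. By Donoho and Johnstone (1994), soft-thresholding at $\sqrt{2\log n}$ has risk at most
$$\frac{2\log n+1}{n}\Big(2+\sum_Q\min\{a_Q^2,1\}\Big).$$
Hölder's inequality gives $\sum_{Q\in\mathcal Q_L}|a_Q|^p\le Cn\ell^{-p}L^{p+pd/2-d}$. Since $\min\{a^2,1\}\le|a|^p$,
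$$\frac1n\sum_{Q\in\mathcal Q_L}\min\{a_Q^2,1\}\le C\min\{\ell^{-p}L^{p+pd/2-d},\,L^{-d}\}.$$
If $p+pd/2\le d$, the minimum is at most $n^{-p/d}$. Otherwise it is largest at $L=\ell^{2/(d+2)}$, where it equals $n^{-2/(d+2)}$. Summing over the $O(\log n)$ scales completes the proof. ∎

### A.2 Proof of Theorem 2 (risk on pure noise)

Let $R_0=\mathbb E\|w\|_2^2/n$, which is finite. For $q\le2$, Lemma 7 shows that almost surely no $Z_e$ vanishes. Thus for every $q>1$, the Jacobian of $\epsilon\mapsto w$ is almost surely
$$J=\big(I+\mu D^T\operatorname{diag}(\kappa)D\big)^{-1},\qquad\kappa_e=(q-1)|Z_e|^{q-2}.$$
It satisfies
$$f^TJf=\max_h\Big\{2\langle f,h\rangle-\|h\|_2^2-\mu\sum_e\kappa_e(Dh)_e^2\Big\}.\tag{7}$$
By symmetry $\mathbb Ew=0$, and by Stein's identity $\mathbb E[w\epsilon^T]=\mathbb EJ$. Bessel's inequality and the Gaussian Poincaré inequality then give
$$\|\mathbb EJ\|_F^2\le nR_0\le\mathbb E\|J\|_F^2.\tag{8}$$

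**Lower bound.** Let $f$ be a unit cosine eigenvector of $D^TD$, with eigenvalue $\nu$. We claim that for $\nu\le c$ and $0\le\alpha\le1$,
$$f^T(\mathbb EJ)f\ge\alpha/2-C\mu\nu\alpha^2.\tag{9}$$

For $q\le2$, let $\Pi$ be the projection that averages over each stiff cluster of Lemma 7. By that lemma, $\mathbb E\|f-\Pi f\|_2^2\le C\nu$. Hence $\mathbb E\|\Pi f\|_2^2\ge1/2$ and $\mathbb E\|D\Pi f\|_2^2\le C\nu$. The vector $D\Pi f$ vanishes on stiff edges, and $\kappa_e\le C$ on all other edges. Taking $h=\alpha\Pi f$ in (7) proves (9).

For $q>2$, (6) gives $\sum_e\mathbb E\kappa_e\le Cn$. The cosine eigenvectors satisfy $\|Df\|_\infty^2\le2^d\nu/n$, so $h=\alpha f$ proves (9).

Optimizing over $\alpha$ gives $f^T(\mathbb EJ)f\ge c/(1+\mu\nu)$. The eigenvalues are $\sum_{j=1}^d4\sin^2(\pi k_j/2\ell)$ with $0\le k_j<\ell$, so the $i$th smallest is at most $C((i-1)/n)^{2/d}$. By (8),
$$R_0\ge c\int_0^c\frac{dx}{(1+\mu x^{2/d})^2}\ge c\,v_d(\mu).$$
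Also $R_0\ge1/n$, because $w$ has average $\bar\epsilon$.

**Upper bound, step 1: a local energy estimate.** Now let $q\le2$. For a box $Q\in\mathcal Q_L$ from Lemma 6, put
$$X_Q=\Big(\frac1{|Q|}\sum_{e\subseteq Q}|Z_e|^q\Big)^{1/q}.$$
We bound it by the usual Caccioppoli argument. Let $Q^*$ consist of the vertices within $\ell_\infty$ distance $L$ of $Q$, and let $\eta_x=(1-\operatorname{dist}_\infty(x,Q)/L)_+$. Write $\omega_e$ and $\bar u_e$ for the averages of $\eta^2$ and $u$ over the endpoints of $e$. Then
$$(D(\eta^2u))_e=\omega_eZ_e+\bar u_e(D\eta^2)_e,\qquad|(D\eta^2)_e|\le2\sqrt{\omega_e}/L.$$
By (5), $\langle F-\xi,D(\eta^2u)\rangle\le0$, so
$$\sum_e\omega_e|Z_e|^q\le\sum_e\omega_e|\xi_e||Z_e|+2\sum_e\sqrt{\omega_e}\,\big(|Z_e|^{q-1}+|\xi_e|\big)\frac{|\bar u_e|}L.$$
Since $\omega_e^{q'/2}\le\omega_e$, Young's inequality absorbs the $Z$ terms into the left side. This leaves
$$|Q|X_Q^q\le C\sum_{e\subseteq Q^*}|\xi_e|^{q'}+C\sum_{x\in Q^*}|u_x/L|^q.$$
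Jensen's inequality with exponent $2/q\ge1$ then gives
$$|Q|X_Q^2\le C\sum_{e\subseteq Q^*}|\xi_e|^{2q'/q}+C\sum_{x\in Q^*}u_x^2/L^2.$$
The sets $Q^*$, $Q\in\mathcal Q_L$, have bounded overlap, and $\|u\|_2\le\mu\|w\|_2$. Therefore
$$\sum_{Q\in\mathcal Q_L}|Q|\,\mathbb EX_Q^2\le Cn\big(1+\mu^2R_0/L^2\big).\tag{10}$$

**Step 2: bounding the Jacobian.** Call $Q$ *fine* if $Q\in\mathcal Q_L$ with $L\le\sqrt\mu$. Let $P$ project onto the orthogonal complement of the fine $\chi_Q$. Its rank is at most $1+Cn\mu^{-d/2}$.

Any $f$ can be written as $Pf+D^Tj$, with $j=\sum_{Q\text{ fine}}\langle f,\chi_Q\rangle j_Q$. Completing squares in (7) gives
$$f^TJf\le\|Pf\|_2^2+\mu^{-1}\sum_ej_e^2/\kappa_e.$$
In other words $0\preceq J\preceq P+\mu^{-1}M$, where $M$ acts on the span of the fine $\chi_Q$, with entries
$$M_{QQ'}=\sum_ej_Q(e)j_{Q'}(e)/\kappa_e.$$
These entries vanish unless the boxes are nested. Since $2-q\le q$, Jensen's inequality gives $\sum_{e\subseteq Q}1/\kappa_e\le C|Q|X_Q^{2-q}$. So for $Q\subseteq Q'$,
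$$|M_{QQ'}|\le CL_Q^2\,(L_Q/L_{Q'})^{d/2-1}X_Q^{2-q}.$$
As $d\ge3$, the squares are summable over $Q'\supseteq Q$. By monotonicity of eigenvalues,
$$\|J\|_F^2\le1+Cn\mu^{-d/2}+C\mu^{-2}\sum_{Q\text{ fine}}L_Q^4X_Q^{2(2-q)}.\tag{11}$$

**Step 3: closing the bound.** Because $q>1$, for each $\delta\in(0,1)$ we have $X^{2(2-q)}\le C_\delta+\delta X^2$. Combining (8), (10) and (11), with sums over dyadic $L$,
$$R_0\le\frac1n+C\mu^{-d/2}+C'_\delta\,\mu^{-2}\sum_{L\le\sqrt\mu}L^{4-d}+C\delta R_0\sum_LL^{2-d}.$$
The last sum is bounded, so a small enough $\delta$ makes the last term at most $R_0/2$. The two middle terms are at most $Cv_d(\mu)$. ∎

### A.3 Proof of Theorem 3 (risk at any signal)

Let $B(z,t)=\int_0^t(\psi(z+\tau)-\psi(z))\,d\tau$. Expanding (1) around $w$ and using (4), we see that $h=\hat\theta^{q,\lambda}-w$ minimizes
$$\frac12\|h-\theta_0\|_2^2+\frac1\mu\sum_eB\big(Z_e,\mu(Dh)_e\big).$$
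Since $B\ge0$, every $f$, even one that depends on $\epsilon$, satisfies
$$\|h-\theta_0\|_2^2\le\|f-\theta_0\|_2^2+\frac2\mu\sum_eB\big(Z_e,\mu(Df)_e\big).\tag{12}$$

We always have $B(z,t)\le2|t|^q$. Let $t_0$ be as in Lemma 7. If $|z|>t_0$, then also $B(z,t)\le Ct^2$: use Taylor's theorem for $|t|\le t_0/2$, and the previous bound otherwise. Thus $B(z,t)\le C|t|^p$ whenever $|z|>t_0$.

Let $o_x=o_x(\theta_0)$, as in Lemma 7. On each stiff cluster with $o_x\le1/\mu$, let $f$ be the average of $\theta_0$ over the cluster. On the other clusters, let $f=\theta_0$. Then:

- At every vertex, $(f_x-\theta_{0,x})^2\le\min\{o_x,1\}^2\le o_x^p$.
- On a non-stiff edge $e=(x,z)$, the $B$ term is at most $C\mu^p(|(D\theta_0)_e|+o_x+o_z)^p$.
- On a stiff edge $e=(x,z)$, either $(Df)_e=0$, or $\mu o_x>1$ and the $B$ term is at most $2(\mu o_x)^q\le2(\mu o_x)^p$.

By (12) and Lemma 7, $\mathbb E\|h-\theta_0\|_2^2\le C\mu^{p-1}\|D\theta_0\|_p^p$. Since $\hat\theta^{q,\lambda}-\theta_0=w+(h-\theta_0)$, Theorem 2 completes the proof. ∎

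For Remark 2, note that (6) and (12) hold in all dimensions. Take $f=\theta_0$, $q=p$ and $\mu=\ell$. The risk over $\mathcal W^p_d$ is then at most $C\ell^{-1}(1+\max_e\mathbb E|\xi_e|^{q'})$, and Lemma 6 bounds the moments.

### A.4 Proof of Theorem 4 (exact rates)

Let $\mu_n$ equal $\ell^{2p/(2p+1)}$ for $d=3$, $(\ell^p\log n)^{1/(p+1)}$ for $d=4$, and $\ell^{p/(p+1)}$ for $d\ge5$. Then
$$v_d(\mu_n)\asymp\mu_n^{p-1}\ell^{-p}\asymp\rho_n.$$
Theorem 3 gives the upper bound.

For the lower bound, first let $q>1$. Put $s=T/\mu_n$ for a constant $T\ge1$, and take $\theta^s$ from Lemma 10. If the penalty is $s$-steep, the risk at $\theta^s$ is at least $cT^{1-p}\rho_n$.

Otherwise $(\mu s)^{q-1}<K$, so $\mu\le C\mu_n/T$. For large $n$, the risk at zero is then at least $cT^{3/2}\rho_n$. This follows from Theorem 2 if $\mu\ge1$, and from Lemma 8 with $s=1$ if $\mu<1$. Also $\|\theta^s\|_2^2/n\le C\rho_n$. These constants do not depend on $T$, so (3) gives the result when $T$ is large enough.

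For $q=1$, put $s=1/\ell$. If $\lambda\ge K$, Lemma 10 gives risk at least $c/\ell$ at $\theta^s$. If $\lambda<K$, the penalty is not 1-steep, and Lemma 8 and (3) give risk at least $c$. Finally, $1/\ell\geq c\rho_n$. ∎

### A.5 Proof of Theorem 5 (all convex edge penalties)

Put $s=T\ell^{-p/(p+1)}$ and take $\theta_0=\theta^s$ from Lemma 10. If $\phi$ is $s$-steep, the risk is at least $cT^{1-p}\ell^{-2p/(p+1)}$. Otherwise, by Lemma 8 and (3), it is at least
$$cs^2-C\ell^{-p}s^{1-p}=(cT^2-CT^{1-p})\,\ell^{-2p/(p+1)}.$$
A large enough constant $T$ gives the lower bound. For $d\ge5$, Theorem 4 gives the matching upper bound. ∎

## Appendix B: Utility lemmas

### B.1 A Haar basis and its flows

Starting from $V$, repeatedly cut each box with more than one vertex along a longest side, as evenly as possible. Let $\mathcal Q$ be the family of boxes that are cut, and let $L_Q$ be the longest side length of $Q$. For dyadic $L$, put $\mathcal Q_L=\{Q:L\le L_Q<2L\}$. Let $\chi_Q$ be a unit vector that is supported on $Q$, is constant on each of its two parts, and sums to zero. Together with $\mathbf 1/\sqrt n$, these vectors form an orthonormal basis.

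**Lemma 6.** *We have $|Q|\asymp L_Q^d$, and each vertex lies in at most $C$ boxes of $\mathcal Q_L$. There are vectors $j_Q$, supported on the edges inside $Q$, with*
$$D^Tj_Q=\chi_Q,\qquad\|j_Q\|_\infty\le CL_Q^{1-d/2}.$$
*The centered Gaussian vector $\xi=\sum_Q\langle\epsilon,\chi_Q\rangle j_Q$ satisfies $D^T\xi=\epsilon-\bar\epsilon\mathbf 1$. Its entries have variance at most $C$ for $d\ge3$, and at most $C\log n$ for $d=2$.*

*Proof.* By induction, every side of $Q$ has length at least $L_Q/3$. Each part has between $1/3$ and $2/3$ of the volume of $Q$. This gives the first two claims, and $\|\chi_Q\|_\infty\le CL_Q^{-d/2}$. The vector $\chi_Q$ sums to zero along each line crossing the cut, and its partial sums along these lines give $j_Q$. Finally, $\operatorname{Var}\xi_e=\sum_Qj_Q(e)^2\le C\sum_LL^{2-d}$. ∎

### B.2 Stiff edges do not percolate

Given $t_0>0$, call an edge *stiff* if $|Z_e|\le t_0$, with $Z$ as in (4). The *stiff clusters* are the components of the graph on $V$ formed by the stiff edges. Let $o_x(f)$ be the maximum of $f$ minus its minimum, over the cluster of $x$.

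**Lemma 7.** *Let $1<q\le2$ and $\mu\ge1$. For any set $\mathcal M$ of $k$ vertex-disjoint edges and any $0<t\le1$,*
$$\mathbb P\big(|Z_e|\le t\text{ for all }e\in\mathcal M\big)\le(Ct^{q-1})^k.\tag{13}$$
*Moreover, there is $t_0=t_0(d,q)>0$ such that, for every nonrandom $f$ and $1\le p\le2$,*
$$\mathbb E\sum_xo_x(f)^p\le C\|Df\|_p^p.$$

*Proof.* The rows $D_e$, $e\in\mathcal M$, are orthogonal. So $\epsilon=\epsilon^\perp+\sum_{e\in\mathcal M}\zeta_eD_e^T$, where $\zeta\sim N(0,I_k/2)$ is independent of $\epsilon^\perp$. Fix $\epsilon^\perp$. Take two values $\zeta,\zeta'$ for which the event in (13) holds, and put $\Delta=\|\zeta-\zeta'\|_1/k$. By (4),
$$\sum_{e\in\mathcal M}(\zeta_e-\zeta_e')D_e^T=w-w'+D^T(F-F').\tag{14}$$
Take the inner product with $\mu(w-w')$. The Hölder continuity of $\psi$ gives $(F_e-F_e')(Z_e-Z_e')\ge c|F_e-F_e'|^{q'}$, and hence
$$\mu\|w-w'\|_2^2+c\|F-F'\|_{q'}^{q'}\le2tk\Delta.$$
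Next, sum the absolute value of (14) over the $2k$ endpoints of $\mathcal M$. At most $4dk$ edges are involved, so
$$2k\Delta\le\sqrt{2k}\,\|w-w'\|_2+Ck^{1/q}\|F-F'\|_{q'}\le Ck\big((t\Delta)^{1/2}+(t\Delta)^{1/q'}\big).$$
It follows that $\Delta\le Ct^{q-1}$. The event therefore confines $\zeta$ to an $\ell_1$ ball of radius $Ckt^{q-1}$, whose volume is $(2Ckt^{q-1})^k/k!$. The density of $\zeta$ is at most 1 and $k!\geq(k/e)^k$, which proves (13).

Let $r_x$ be the largest distance in $G$ from $x$ to a vertex of its cluster. If $r_x\ge2k-1$, there is a self-avoiding path of $2k-1$ stiff edges starting at $x$. Such a path contains $k$ vertex-disjoint edges, and there are at most $(2d)^{2k}$ paths. For small enough $t_0$, (13) thus gives $\mathbb P(r_x\ge r)\le2^{-r}$.

Let $E(x,r)$ be the set of edges inside the ball of radius $r$ about $x$. On the event $r_x=r$,
$$o_x(f)^p\le\Big(\sum_{e\in E(x,r)}|(Df)_e|\Big)^p\le Cr^d\sum_{e\in E(x,r)}|(Df)_e|^p.$$
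Summing over $x$ and $r$ bounds the expectation by $C\sum_r2^{-r}r^{2d}\|Df\|_p^p$. ∎

### B.3 Undersmoothing and oversmoothing

In this subsection $d\ge3$ and $\phi$ is any edge penalty. Let $K=K_1+2$, with $K_1$ the constant in Lemma 9. Call $\phi$ *$s$-steep* if its right derivative at $s$ is at least $K$.

**Lemma 8.** *If $0<s\le1$ and $\phi$ is not $s$-steep, then $\mathrm{Risk}(\hat\theta^\phi,0)\ge cs^2$.*

*Proof.* All subgradients of $\phi$ on $[-s,s]$ are less than $K$ in absolute value. If $|w|\le s/2$ at $x$ and at all its neighbors, then (2) gives $\epsilon_x<2dK+1$. Hence
$$(2d+1)\|w\|_2^2\ge\frac{s^2}4\,\#\{x:\epsilon_x\ge2dK+1\}.$$
Now take expectations. ∎

We need two known facts. The first is the $\ell_1$ Poincaré inequality. If $Q$ is a cube of side $L$ and $\bar f$ is the average of $f$ on $Q$, then
$$\sum_{x\in Q}|f_x-\bar f|\le L\sum_{e\subseteq Q}|(Df)_e|.\tag{15}$$

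For the second, extend $\epsilon$ to independent standard Gaussians on $\mathbb Z^d$. Call a finite set $A\subseteq\mathbb Z^d$ *simple* if $A$ and $\mathbb Z^d\setminus A$ are both connected, and let $\partial_\infty A$ be its edge boundary in $\mathbb Z^d$. For $d\ge3$ there is $K_0=K_0(d)$ such that
$$\mathbb P\big(|\epsilon(A)|>K_0|\partial_\infty A|\text{ for some simple }A\ni0\big)\le1/16.\tag{16}$$
This is due to Chalker (1983) and Fisher et al. (1984). See Bovier (2006, pp. 116–118) for general $d\geq3$, and also Ding and Zhuang (2024, Sections 2 and 3.2).

**Lemma 9.** *Let $m=\lceil\log^4n\rceil$ and $\tilde\epsilon=\epsilon-\bar\epsilon\mathbf 1$. There is $K_1=K_1(d)$ such that, with probability tending to one, $|\bar\epsilon|\le1/\ell$ and some set $\mathcal D\subseteq V$ has the following properties.*

*(a) If $H$ and $V\setminus H$ are both connected, and neither is contained in $\mathcal D$, then $|\tilde\epsilon(H)|\le K_1|\partial H|$.*

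*(b) Every box in $V$ with all sides at least $m^2$ has at most $1/8$ of its vertices in $\mathcal D$.*

*Proof.* The claim about $\bar\epsilon$ holds because $d\ge3$. Let $\mathcal D$ consist of the vertices that lie in some simple set $A$ with $|A|<m$ and $|\epsilon(A)|>K_0|\partial_\infty A|$.

By (16), $\mathbb P(x\in\mathcal D)\le1/16$. These events are independent as $x$ ranges over a residue class modulo $2m$. A box as in (b) contains at least $\lfloor m/2\rfloor^d$ points of each class. Hoeffding's inequality, with a union bound over the $(2m)^d$ classes and at most $n^2$ boxes, gives (b).

If $|A|\ge m$, the isoperimetric inequality $|\partial_\infty A|\ge|A|^{1-1/d}$ shows that $\epsilon(A)/|\partial_\infty A|$ has variance at most $m^{-1/3}$. Consider the maximum of its absolute value over all such simple $A\subseteq V$ containing a given vertex. By (16), this maximum has median at most $K_0$. By Gaussian concentration, it exceeds $K_0+1$ with probability at most $\exp(-m^{1/3}/2)=o(1/n)$.

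Also $|\bar\epsilon||A|\le|A|^{1-1/d}$ for $A\subseteq V$ when $|\bar\epsilon|\le1/\ell$. So with probability tending to one, every simple $A\subseteq V$ not contained in $\mathcal D$ satisfies
$$|\tilde\epsilon(A)|\le(K_0+2)|\partial_\infty A|.$$

Since $\tilde\epsilon(H)=-\tilde\epsilon(V\setminus H)$, it remains to find a simple $A\in\{H,V\setminus H\}$ with $|\partial_\infty A|\le C|\partial H|$. If one of the two sets has no neighbor outside $V$, it is simple and its two boundaries agree.

Otherwise both sets are simple, and we take the smaller one. Each axis-parallel line of the grid that meets $A$ contributes at most two edges to $\partial_\infty A\setminus\partial A$. Such a line either lies in $A$ or contains an edge of $\partial A$. Hence $|\partial_\infty A|\le3|\partial A|+2d|A|/\ell$. Finally, $|A|\le\ell|\partial A|$ by (15). ∎

**Lemma 10.** *Let $1\le p\le2$, let $n$ be large, and let $\ell^{-1}\le s\le\ell^{-1/3}$. There is $\theta^s\in\mathcal W^p_d$ with $\|\theta^s\|_2^2/n\le C\ell^{-p}s^{1-p}$ such that every $s$-steep $\phi$ satisfies*
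$$\mathrm{Risk}(\hat\theta^\phi,\theta^s)\ge c\,\ell^{-p}s^{1-p}.$$

*Proof.* Let $\delta\le1/100$ be a small constant, chosen at the end. Until then, constants $C$ do not depend on $\delta$.

**The signal.** Put
$$\gamma=s/\delta,\qquad r=\lfloor\gamma^{-1/2}\rfloor,\qquad a=\gamma r.$$
Then $a\le1/r$ and $a^2\asymp\gamma$. Also $m^{2d}/r\to0$ and $r/\ell\to0$, uniformly in $s$.

Let $N=\lfloor c_0n(\ell\gamma)^{-p}r^{-d}\rfloor$ and $b=Nr^d$, for a small constant $c_0$. Since $1\le\ell\gamma\le\ell$,
$$n(\ell\gamma)^{-p}r^{-d}\ge\ell^{d/2}(\ell\gamma)^{d/2-p}\ge\ell.$$
Thus $b\asymp n(\ell\gamma)^{-p}$, and the grid has room for $N$ disjoint cubes of side $5r$, which we call cells.

In each cell, let $I$ be the central cube of side $r$, and let $O$ be a corner cube of side $r$. Set $\theta^s_x=\gamma(r-\operatorname{dist}_\infty(x,I))_+$ on the cell, and $\theta^s=0$ outside the cells. This signal equals $a$ on each $I$ and vanishes on each $O$. We have $\|D\theta^s\|_p^p\le d5^db\gamma^p\le C_n^p$ for small $c_0$, and
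$$\|\theta^s\|_2^2\asymp a^2b\asymp n\ell^{-p}\gamma^{1-p}.$$

It suffices to show that the risk exceeds $\delta a^2b/(2n)$. Suppose it does not, and write $\hat\theta=\hat\theta^\phi$. By Markov's inequality, there is an outcome on which the conclusions of Lemma 9 hold and
$$\|\hat\theta-\theta^s\|_2^2\le\delta a^2b.\tag{17}$$
Fix such an outcome. At most $9\delta b$ vertices have $|\hat\theta_x-\theta^s_x|\ge a/3$.

**Choosing a level set.** Let $U_t=\{x:\hat\theta_x>t\}$. Then $|U_{a/3}|\le Cb$. Call an edge *short* if $|(D\hat\theta)_e|\le s$. A short edge lies in $\partial U_t$ only for $t$ in an interval of length at most $s$. By averaging, some $t\in[a/3,2a/3]$ has at most $Csb/a=C\delta b/r$ short edges in $\partial U_t$. Put $U=U_t$.

**Cleaning the level set.** Discard the components of $U$ that are contained in $\mathcal D$. For each remaining component $\Gamma$, let $\Gamma^+$ be the union of $\Gamma$ and those components of $V\setminus\Gamma$ that are contained in $\mathcal D$. Put
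$$A=\bigcup_\Gamma\Gamma^+,\qquad S=\bigcup_\Gamma\partial\Gamma^+.$$
Then $A$ and $U$ differ only within $\mathcal D$, and $\partial A\subseteq S\subseteq\partial U$.

Both unions are disjoint. For $S$, this holds because $\partial\Gamma^+\subseteq\partial\Gamma$, and an edge of $\partial U$ has only one endpoint in $U$. For $A$, note that another remaining component $\Gamma_1$ lies in a component $H\not\subseteq\mathcal D$ of $V\setminus\Gamma$, so it misses $\Gamma^+$. By symmetry $\Gamma_1^+$ misses $\Gamma$. Being connected, $\Gamma_1^+$ lies in $H$.

By Lemma 9(b), the cubes $I$ contain at least $(7/8-9\delta)b$ vertices of $A$ in total, and the cubes $O$ contain at most $(1/8+9\delta)b$. Applying (15) to the indicator of $A$ on each cell gives
$$|S|\ge|\partial A|\ge b/(10r).\tag{18}$$

Next, partition $V$ into boxes with sides between $m^2$ and $2m^2$. A box inside $A$ has at least $7/8$ of its vertices in $U$. Any other box that meets $A$ contains an edge of $\partial A$. Hence
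$$|A|\le Cb+Cm^{2d}|S|.\tag{19}$$

**Summing the optimality condition.** The complement of $\Gamma^+$ is the union of the components $H\not\subseteq\mathcal D$ of $V\setminus\Gamma$. For each of these, $V\setminus H$ is connected and contains $\Gamma\not\subseteq\mathcal D$, so Lemma 9(a) applies. The sets $\partial H$ partition $\partial\Gamma^+$, and $\tilde\epsilon(V)=0$. Therefore $|\tilde\epsilon(\Gamma^+)|\le K_1|\partial\Gamma^+|$.

On each edge of $\partial\Gamma^+$, the fit is larger at the inner endpoint. So the sum of $D^TF$ over $\Gamma^+$ equals $\sum_{e\in\partial\Gamma^+}|F_e|$. Since $\phi$ is $s$-steep, $|F_e|\ge K$ unless $e$ is short. Summing (2) over $A$ and using (17),
$$K\big(|S|-C\delta b/r\big)\le K_1|S|+a\sqrt{\delta b|A|}+|A|/\ell.$$
By (19), for large $n$,
$$a\sqrt{\delta b|A|}\le C\sqrt\delta\,ab+\tfrac12|S|+Cm^{2d}a^2b,\qquad |A|/\ell\le Cb/\ell+\tfrac12|S|.$$
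Since $K=K_1+2$ and $a\le1/r$, we conclude that
$$|S|\le C\Big(\sqrt\delta+\frac{m^{2d}}r+\frac r\ell\Big)\frac br.$$
For small enough $\delta$ and large $n$, this contradicts (18). ∎
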